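\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\barf}{\bar{f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}

\title{The Bias of Constant-step Stochastic Approximation\\ from Finitely Many Test Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Allmeier and Gast on stochastic approximation with constant step-size $\alpha$ and parameter-dependent Markovian noise: the time-averaged bias of a smooth function of the iterates is $\alpha V+O(\alpha^2)$. We expand a single step of the algorithm on finitely many test functions, namely the monomials of degree at most three and one Lyapunov function. The theorem then follows from one inequality, applied twice. The argument needs no comparison of trajectories, no decay estimate for the derivatives of the flow, and no stationary distribution of the iterates. It identifies $V$, and it also gives almost-sure and finite-time mean-square bounds for the Polyak-Ruppert average.
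\end{abstract}

\section{Introduction}
\label{sec:intro}

A stochastic approximation (SA) algorithm with constant step-size $\alpha$ computes iterates
\begin{align}
    \label{eq:model}
    \theta_{n+1}=\theta_n+\alpha\bigl(f(\theta_n,X_n)+M_{n+1}\bigr)
\end{align}
in $\R^d$. Here $M$ is a martingale noise, and $X$ moves according to a Markov kernel that may depend on $\theta_n$. The algorithm looks for the zero $\theta^*$ of the averaged drift $\barf$. Averaging the iterates damps their fluctuations, but in general it leaves a systematic error, called the bias.

The main theorem of Allmeier and Gast \cite[Theorem~2]{AG24} describes this error to first order. For each smooth function $h$, there is a number $V(h)$, independent of $\alpha$, such that
\begin{align}
    \label{eq:AG}
    \limsup_{n\to\infty}\Bigl|\frac1n\sum_{k=1}^n\E[h(\theta_k)]-h(\theta^*)-\alpha V(h)\Bigr|\le C\alpha^2 .
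\end{align}
The drift need not be monotone, and the chain may be periodic. Their proof interpolates between \eqref{eq:model} and the Euler scheme of the ODE $\dot\vartheta=\barf(\vartheta)$. It shows that the derivatives of this scheme decay exponentially, averages the Markovian noise inside the resulting double sums, and finally computes the limit of several series as $\alpha\to0$. This takes two propositions and six lemmas.

Our contribution is a proof of \eqref{eq:AG} that avoids these steps. It rests on the observation that \eqref{eq:AG} uses very little information about the algorithm. Let $Lu=Du\,\barf$ be the generator of the ODE. For an explicit second-order operator $B$, the occupation measure $\mu$ of a long run satisfies
\begin{align}
    \label{eq:balance_intro}
    \mu(Lu+\alpha Bu)=O(\alpha^2)
\end{align}
for smooth $u$. We show that \emph{any} probability measure on the parameter set that satisfies \eqref{eq:balance_intro} for a fixed finite list of functions $u$ has the expansion \eqref{eq:AG}. The reason is that the equation $Lu=h-h(\theta^*)$ does not have to be solved exactly. A cubic polynomial solves it up to $O(|\theta-\theta^*|^4)$, and one Lyapunov function controls this residual for all $h$ at once.

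\emph{Roadmap}. Section~\ref{sec:related} discusses earlier work and the origin of our tools. Section~\ref{sec:model} sets up the model, and Section~\ref{sec:results} states the results. Section~\ref{sec:proof} contains the whole proof of \eqref{eq:AG}. The appendices are not used in that proof. They give two examples concerning the assumptions, and recover the transient bound of \cite{AG24}.

\section{Related work}
\label{sec:related}

Expansions of the bias are known for strongly convex stochastic gradient descent \cite{DDB20} and for linear SA with Markovian noise \cite{HCX23}. For a strongly monotone drift and an exogenous chain, Huo, Zhang, Chen and Xie \cite{HZCX24} prove convergence to a stationary law and expand its mean, with a remainder of order $\alpha^{3/2}$ up to logarithms. Madhusudanarao and Singh \cite{MS26} treat two time-scales with exogenous noise, assuming an invariant law with a fourth-moment bound. Their remainder also has exponent $3/2$, and they improve it to $2$ for additive independent noise by estimating signed third moments. Our cubic test functions play the role of these moments. Parameter-dependent noise is revisited in the preprint \cite{HMSW26}, which we have not been able to consult.

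A second line of work uses Stein's method for mean-field models \cite{Ying16,GVH17}. It includes a continuous-time, stationary analogue of \eqref{eq:AG} \cite{AG23}. These papers solve $Lu=h-h(\theta^*)$ exactly, by integrating along the flow up to infinite time, and must then bound the derivatives of the solution. The closest precedent for our way around this is due to Hairi, Liu and Ying \cite{HLY21}. For the power-of-two-choices model, they solve the Stein equation of the linearized system and combine it with a concentration estimate.

Each of our tools is classical. Lemma~\ref{lem:step} is the perturbed test function method \cite{PSV77,KY03}, with correctors given by the Poisson equation of the noise as in \cite{BMP90,AG24}. In Lemma~\ref{lem:test}, the finite-horizon integral is the usual converse Lyapunov construction \cite[Chapter~4]{Khalil02}, and the solvability of the linearized equation in homogeneous polynomials goes back to Lyapunov. Summing a one-step identity to control time averages, in mean and almost surely, is done for discretized diffusions in \cite{MST10}. What we add is the reduction in Proposition~\ref{prop:static}, which makes these tools sufficient for \eqref{eq:AG}.

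\section{Model and preliminaries}
\label{sec:model}

\subsection{Model and assumptions on the noise}

The process $(\theta_n,X_n)_{n\ge0}$ is adapted to a filtration $(\calF_n)$ and takes its values in $\Theta\times\calX$, where $\Theta\subset\R^d$ is compact and $\calX$ is finite. It satisfies \eqref{eq:model} and $\mathbf{P}(X_{n+1}=y\mid\calF_n)=K_{X_n,y}(\theta_n)$. We write $\E_n=\E[\,\cdot\mid\calF_n]$ and assume the following.
\begin{enumerate}[label=(A\arabic*)]
    \item\label{A:mart} We have $\E_n[M_{n+1}]=0$, $\E_n[M_{n+1}M_{n+1}^T]=Q(\theta_n,X_n)$ and $\E[M_{n+1}\mid\calF_n,X_{n+1}]=R(\theta_n,X_n,X_{n+1})$. The moments $\E_n|M_{n+1}|^3$ are bounded by a constant independent of $n$ and $\alpha$.
    \item\label{A:smooth} On a neighborhood of $\Theta$, each of $f,K,Q,R$ has four derivatives in $\theta$.
    \item\label{A:unichain} For $\theta\in\Theta$, the stochastic matrix $K(\theta)$ has exactly one recurrent class.
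\end{enumerate}

\subsection{Averaged values, Poisson equation and stability assumption}
\label{ssec:average}

Let the row vector $\pi(\theta)$ be the stationary law of $K(\theta)$. We view a function $g(\theta,x)$ as a column indexed by $x$, and write $\bar g=\pi g$ for its average. Let $\nu$ be the uniform law on $\calX$ and $\one$ the column of ones. For $\theta\in\Theta$, set
\[
    Z(\theta)=\bigl(I-K(\theta)+\one\nu\bigr)^{-1}.
\]
This inverse exists. Indeed, if $(I-K+\one\nu)z=0$, multiplying by $\pi$ gives $\nu z=0$. Then $Kz=z$, so $z$ is constant by \ref{A:unichain}, and hence zero. From $\pi(I-K+\one\nu)=\nu$ we get $\pi=\nu Z$, and therefore $(I-K)Z=I-\one\pi$. In other words, $Zg$ solves the Poisson equation
\begin{align}
    \label{eq:Poisson}
    g+KZg=\bar g+Zg\qquad\text{on }\Theta\times\calX.
\end{align}

By Cramer's rule, $Z$ is defined and four times differentiable near $\Theta$. We multiply $f,K,Q,R,Z$ by a smooth cutoff equal to $1$ near $\Theta$. These functions, as well as $\pi=\nu Z$ and $\barf=\pi f$, then become four times differentiable on $\R^d$ with compact support. In particular, the flow $(t,\theta)\mapsto\phi_t(\theta)$ of $\dot\vartheta=\barf(\vartheta)$ is globally defined and of class $C^3$. The last assumption is:
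\begin{enumerate}[label=(A\arabic*),resume]
    \item\label{A:attractor} Every solution that starts in $\Theta$ remains in $\Theta$ and converges to the same point $\theta^*$. All eigenvalues of $H=D\barf(\theta^*)$ have negative real part.
\end{enumerate}
Thus $\barf(\theta^*)=0$. By the linearized stability theorem \cite[Chapter~4]{Khalil02}, there are $a,b,r>0$ such that
\begin{align}
    \label{eq:local}
    |\phi_t(\theta)-\theta^*|\le ae^{-bt}|\theta-\theta^*|\qquad\text{for }t\ge0\text{ and }|\theta-\theta^*|<r.
\end{align}
The basin of attraction of $\theta^*$ is the union over $t\ge0$ of the open sets $\{|\phi_t-\theta^*|<r\}$. A compact subset of the basin, such as $\Theta$, is covered by finitely many of them, so $\phi_t\to\theta^*$ uniformly on it.

\subsection{Discussion on the assumptions}

These are the assumptions of \cite{AG24}, in the form in which its proofs use them. Assumption~\ref{A:mart} differs from the printed one in two places. First, $R$ is introduced there as a conditional second moment, but it is used as the conditional mean \cite[Appendix~C.4]{AG24}. Second, the proofs there use $|\theta_{n+1}-\theta_n|\le C\alpha$ \cite[Appendix~C.3]{AG24}, which means that $M$ is bounded. Our third-moment condition is weaker. Appendix~\ref{apx:examples} shows that \eqref{eq:AG} can fail if either point is ignored.

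We have also written out that the ODE remains in $\Theta$, which in \cite{AG24} is the domain of $\barf$ and $h$. If the model is given on a larger domain in which the solutions run, one replaces $\Theta$ by the closure of the union of the trajectories that start in it.

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $D$ for the derivative in $\theta$, $A:A'=\sum_{i,j}A_{ij}A'_{ij}$ and $\mu(u)=\int u\,d\mu$. For $u$ of class $C^k$, $\norm{u}_k$ is the supremum of the norms of $u,Du,\dots,D^ku$ over the convex hull of $\Theta$ (and over $x$, if $u$ depends on it). Taylor's inequality is then valid between any two points of $\Theta$, as it is taken to be in \cite{AG24}.

Throughout, $0<\alpha\le1$. The constants $C$, and those implied by $O(\cdot)$, depend only on $\Theta,f,K,Q,R$ and the moment bound in \ref{A:mart}.

\section{Main results and illustrations}
\label{sec:results}

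\subsection{Theoretical results}

We number the theorems as in \cite{AG24}. The first one is the transient bound. It is an ingredient of the original proof of \eqref{eq:AG} but not of ours, and we prove it in Appendix~\ref{apx:transient} for completeness.

\begin{theorem}
    \label{thm:transient}
    Under \ref{A:mart}--\ref{A:attractor}, we have $|\E[h(\theta_n)-h(\phi_{\alpha n}(\theta_0))]|\le C\alpha$ whenever $n\ge0$ and $\norm{h}_2\le1$.
\end{theorem}

To state the main theorem with its constant, let $G=Zf$ and $F_{x,y}(\theta)=f(\theta,x)+R(\theta,x,y)$. Omitting the argument $\theta$, define a vector and a symmetric matrix by
\begin{align*}
    S(x)&=\sum_yK_{x,y}\,DG(y)F_{x,y},\\
    \Sigma(x)&=f(x)f(x)^T+Q(x)+\sum_yK_{x,y}\bigl(G(y)F_{x,y}^T+F_{x,y}G(y)^T\bigr).
\end{align*}
Both are of class $C^2$ in $\theta$. By \ref{A:attractor}, the linear equations
\begin{align}
    \label{eq:vW}
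    HW+WH^T=-\bar\Sigma(\theta^*),\qquad Hv+\tfrac12D^2\barf(\theta^*):W=-\bar S(\theta^*)
\end{align}
determine a symmetric matrix $W$ and a vector $v$. We set
\begin{align}
    \label{eq:V}
    V(h)=Dh(\theta^*)\,v+\tfrac12D^2h(\theta^*):W.
\end{align}

\begin{theorem}
    \label{thm:main}
    Under \ref{A:mart}--\ref{A:attractor}, whenever $n\ge1$ and $\norm{h}_4\le1$,
    \[
        \Bigl|\frac1n\sum_{k=1}^n\E[h(\theta_k)]-h(\theta^*)-\alpha V(h)\Bigr|\le C\Bigl(\alpha^2+\frac1{n\alpha}\Bigr).
    \]
\end{theorem}

Letting $n\to\infty$ gives \eqref{eq:AG}, with four derivatives of $h$ where \cite{AG24} asks for five.\footnote{The number $V(h)$ is uniquely determined by \eqref{eq:AG}. Formula \eqref{eq:V} differs from the one printed in \cite[Appendix~C.5]{AG24}, notably by a sign and by factors $1/2$. As a check, take $f=-\theta$ and independent uniform signs $M_n$. The limiting variance is $\alpha/(2-\alpha)$, and \eqref{eq:V} gives $V(h)=1/2$ for $h(\theta)=\theta^2$.} The same argument applies to a single trajectory.

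\begin{theorem}
    \label{thm:pathwise}
    Under \ref{A:mart}--\ref{A:attractor}, let $\norm{h}_4\le1$ and $e_n=\frac1n\sum_{k=1}^nh(\theta_k)-h(\theta^*)-\alpha V(h)$. Then
    \[
        \limsup_{n\to\infty}|e_n|\le C\alpha^2\quad\text{almost surely},\qquad
        \E[e_n^2]^{1/2}\le C\Bigl(\alpha^2+\frac1{n\alpha}+\frac1{\sqrt n}\Bigr).
    \]
\end{theorem}

Applied to the coordinate functions, this shows that $\bar\theta_n=\frac1n\sum_{k=1}^n\theta_k$ almost surely ends up within $O(\alpha^2)$ of $\theta^*+\alpha v$. This implies the statement in probability of \cite[Theorem~3]{AG24}.

\subsection{An example, and the effect of extrapolation}

Take $\calX=\{-1,1\}$, $\Theta=[-1,1]$, $f(\theta,x)=x-\theta$ and $M=0$. Define the kernel by $\E_n[X_{n+1}]=\rho X_n+(1-\rho)\gamma\theta_n^2$, with $\rho,\gamma\in[0,1)$. Then $\barf(\theta)=\gamma\theta^2-\theta$ and $\theta^*=0$, and $G(\theta,x)-x/(1-\rho)$ does not depend on $x$. This gives $\bar S(0)=0$, $W=\frac{1+\rho}{2(1-\rho)}$ and $v=\gamma W$. The update is linear, and the bias of $\bar\theta_n$ comes entirely from the dependence of the kernel on $\theta$.

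In general, Richardson-Romberg extrapolation, used in this context in \cite{DDB20,HCX23,AG24}, removes the term $\alpha v$ by combining two runs. By Theorem~\ref{thm:pathwise}, the root-mean-square distance from $2\bar\theta_n^{(\alpha)}-\bar\theta_n^{(2\alpha)}$ to $\theta^*$ is $O(\alpha^2+(n\alpha)^{-1}+n^{-1/2})$ for $\alpha\le1/2$. This is $O(n^{-1/2})$ when $\alpha=n^{-1/3}$.

\section{Proof overview and test function method}
\label{sec:proof}

\subsection{Proof overview}

From now on we translate the coordinates so that $\theta^*=0$. Define
\[
    Lu=Du\,\barf,\qquad Bu=Du\,\bar S+\tfrac12D^2u:\bar\Sigma .
\]
Lemma~\ref{lem:step} shows that one step of the algorithm is governed by $L+\alpha B$. Lemma~\ref{lem:test} constructs the test functions. Proposition~\ref{prop:static} deduces the expansion for any measure that nearly annihilates their images under $L+\alpha B$. A telescopic sum then shows that occupation measures have this property.

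\subsection{One step of the algorithm}

For $u\in C^3(\R^d)$, define the following functions of $(\theta,x)$:
\[
    g=Du\,S+\tfrac12D^2u:\Sigma,\qquad u_1=Du\,G,\qquad u_2=Zg,\qquad \tilde u=u+\alpha u_1+\alpha^2u_2 .
\]
Note that $\bar g=Bu$, and that $\norm{u_1}_2$ and $\norm{u_2}_1$ are $O(\norm{u}_3)$.

\begin{lemma}
    \label{lem:step}
    For every $u\in C^3(\R^d)$ and $k\ge0$,
    \[
        \E_k[\tilde u(\theta_{k+1},X_{k+1})]=\tilde u(\theta_k,X_k)+\alpha(Lu+\alpha Bu)(\theta_k)+O(\alpha^3\norm{u}_3).
    \]
\end{lemma}

\begin{proof}
Write $\theta=\theta_k$, $x=X_k$, $y=X_{k+1}$ and $\xi=f(\theta,x)+M_{k+1}$. Taylor's formula gives
\begin{align*}
    \tilde u(\theta+\alpha\xi,y)=u(\theta)&+\alpha\bigl[Du(\theta)\xi+u_1(\theta,y)\bigr]\\
    &+\alpha^2\bigl[\tfrac12D^2u(\theta):\xi\xi^T+Du_1(\theta,y)\xi+u_2(\theta,y)\bigr]
    +O\bigl(\alpha^3(1+|\xi|^3)\norm{u}_3\bigr),
\end{align*}
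where $Du_1(\theta,y)\xi=D^2u(\theta):G(\theta,y)\xi^T+Du(\theta)DG(\theta,y)\xi$. By \ref{A:mart}, we have $\E_k[\xi]=f$, $\E_k[\xi\xi^T]=ff^T+Q$, $\E[\xi\mid\calF_k,y]=F_{x,y}$ and $\E_k|\xi|^3=O(1)$. The two brackets therefore have conditional expectations $Du\,(f+KG)$ and $g+Ku_2$, evaluated at $(\theta,x)$. By \eqref{eq:Poisson}, these equal $Lu+u_1$ and $Bu+u_2$.
\end{proof}

\subsection{The test functions}

Let $\calP$ be the space of polynomials on $\R^d$ of degree at most three that vanish at $0$.

\begin{lemma}
    \label{lem:test}
    \leavevmode
    \begin{enumerate}[label=(\roman*)]
        \item There is $U\in C^3(\R^d)$ such that $|\theta|^4\le-2LU(\theta)$ and $BU(\theta)=O(|\theta|^2)$ on $\Theta$.
        \item If $\norm{h}_4\le1$, there is $p\in\calP$, with coefficients $O(1)$, such that $h=h(0)+Lp+O(|\theta|^4)$ on $\Theta$. Moreover, $Bp(0)=-V(h)$.
    \end{enumerate}
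\end{lemma}

\begin{proof}
(i) With the constants of \eqref{eq:local}, fix $T$ so large that $ae^{-bT}\le1/2$ and $|\phi_T|\le r/2$ on $\Theta$. Then $|\phi_T(\theta)|\le|\theta|/2$ for all $\theta\in\Theta$, whether $|\theta|<r$ or not. Set $U(\theta)=\int_0^T|\phi_t(\theta)|^4dt$. On $\Theta$,
\[
    LU(\theta)=\frac{d}{d\tau}\Big|_{\tau=0}U(\phi_\tau(\theta))=|\phi_T(\theta)|^4-|\theta|^4\le-\tfrac12|\theta|^4 .
\]
For $t\le T$, the first two derivatives of $\phi_t$ are bounded, and $\phi_t(\theta)=O(|\theta|)$ because $\phi_t(0)=0$. By the chain rule, $DU$ and $D^2U$ are $O(|\theta|^2)$ on $\Theta$, and so is $BU$.

(ii) Let $Jw$ be the Taylor polynomial of degree three of a function $w$ at $0$. Since $\barf(0)=0$, the linear map $p\mapsto JLp$ sends $\calP$ into itself. We claim that it is injective. Suppose that $JLp=0$ with $p\ne0$, and let $q$ be the nonzero homogeneous part of $p$ of lowest degree. The part of $JLp$ of that degree is $Dq(\theta)H\theta$, so this polynomial vanishes. Hence $q(e^{tH}\theta)$ does not depend on $t$. Letting $t\to\infty$ gives $q(\theta)=q(0)=0$, a contradiction.

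As $\calP$ has finite dimension, the map is invertible. So $JLp=Jh-h(0)$ for some $p\in\calP$ with coefficients $O(1)$. On $\Theta$ we have $h-Jh=O(|\theta|^4)$. We also have $\barf-J\barf=O(|\theta|^4)$, since $\barf$ is bounded and four times differentiable at $0$, and thus $Lp-JLp=O(|\theta|^4)$. This proves the first claim. Finally, $h$ and $Lp$ have the same first and second derivatives at $0$. The product rule and \eqref{eq:vW} give
\[
    V(h)=V(Lp)=Dp(0)\bigl(Hv+\tfrac12D^2\barf(0):W\bigr)+\tfrac12D^2p(0):(HW+WH^T)=-Bp(0).\qedhere
\]
\end{proof}

\subsection{Derivation of the expansion}

Let $\calT$ be the finite set made of $U$ and the monomials of degree one, two and three.

\begin{proposition}
    \label{prop:static}
    Let $\mu$ be any probability measure on $\Theta$, and let $\varepsilon=\sum_{u\in\calT}|\mu(Lu+\alpha Bu)|$. If $\norm{h}_4\le1$, then
    \[
        |\mu(h)-h(0)-\alpha V(h)|\le C(\alpha^2+\varepsilon).
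    \]
\end{proposition}

\begin{proof}
Let $m=|\mu(\theta)|+\mu(|\theta|^2)$, where $\mu(\theta)$ is the mean of $\mu$, and take $U$ and $p$ from Lemma~\ref{lem:test}. Since $\norm{Bp}_2=O(1)$, Taylor's formula gives $\mu(Bp)=Bp(0)+O(m)$. Therefore
\begin{align*}
    \mu(Lp)&=-\alpha\mu(Bp)+O(\varepsilon)=\alpha V(h)+O(\alpha m+\varepsilon),\\
    \mu(|\theta|^4)&\le-2\mu(LU)\le2\alpha\mu(BU)+2\varepsilon=O(\alpha m+\varepsilon).
\end{align*}
Integrating $h=h(0)+Lp+O(|\theta|^4)$, we obtain
\begin{align}
    \label{eq:bootstrap}
    \mu(h)=h(0)+\alpha V(h)+O(\alpha m+\varepsilon).
\end{align}
We first apply \eqref{eq:bootstrap} to fixed multiples of the coordinate functions and of $|\theta|^2$. Since $m=O(1)$ by compactness, this gives $m=O(\alpha+\varepsilon)$. Substituting this bound back into \eqref{eq:bootstrap} proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and \ref{thm:pathwise}]
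Let $\mu_n=\frac1n\sum_{k=1}^n\delta_{\theta_k}$. For $u\in\calT$, put $Y_k=\tilde u(\theta_k,X_k)$ and $\Delta_k=(Y_{k+1}-\E_k[Y_{k+1}])/\alpha$. Lemma~\ref{lem:step} reads
\[
    (Lu+\alpha Bu)(\theta_k)=\frac{Y_{k+1}-Y_k}{\alpha}-\Delta_k+O(\alpha^2).
\]
Since $Y_k=O(1)$, averaging over $k$ gives
\begin{align}
    \label{eq:balance}
    \mu_n(Lu+\alpha Bu)=-\frac1n\sum_{k=1}^n\Delta_k+O\Bigl(\alpha^2+\frac1{n\alpha}\Bigr).
\end{align}
The $\Delta_k$ have mean zero. Hence Proposition~\ref{prop:static}, applied to the measure $\E[\mu_n]$, proves Theorem~\ref{thm:main}.

Next, $Y_{k+1}-u(\theta_k)=O(\alpha(1+|M_{k+1}|))$, so the martingale differences $\Delta_k$ satisfy $\E[\Delta_k^2]=O(1)$. Their average is $O(n^{-1/2})$ in $L^2$ by orthogonality. It tends to $0$ almost surely, by the strong law of large numbers for martingale differences with bounded variances. Hence \eqref{eq:balance} and Proposition~\ref{prop:static}, applied to $\mu_n$ itself, prove Theorem~\ref{thm:pathwise}.
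\end{proof}

\section{Conclusion / discussion}

The bias expansion of \cite{AG24} is a consequence of finitely many approximate balance equations. In this proof, the unichain condition inverts one matrix, the eigenvalue condition inverts one linear map on cubic polynomials, and attraction to $\theta^*$ provides one time $T$ at which the flow halves the distance to $\theta^*$. Like the original argument, ours relies on the compactness of $\Theta$ and on smoothness, and we have not tried to make the constants explicit.

\appendix

\section{Additional examples}
\label{apx:examples}

The two examples below satisfy the assumptions of \cite{AG24} as literally printed, but not \eqref{eq:AG}. They explain our formulation of \ref{A:mart}.

\subsection{Why must \texorpdfstring{$R$}{R} be the conditional mean?}

Let the $X_n$ be independent uniform signs, $f(\theta,x)=x-\theta$ and $\Theta=[-2,2]$. Let $M_{n+1}=\sigma_nX_{n+1}$ for deterministic signs $\sigma_n$. All conditional second moments of $M$ equal $1$. If $\sigma_n=\sigma$ is constant, then \ref{A:mart} holds with $R(\theta,x,y)=\sigma y$, and $V(h)=1+\sigma$ for $h(\theta)=\theta^2$. Now let $\sigma_n$ alternate on consecutive blocks of lengths $1!,2!,3!,\dots$. Apply Theorem~\ref{thm:main} on each block. It shows that $\frac1n\sum_{k=1}^n\E[\theta_k^2]$ has one limit point equal to $O(\alpha^2)$ and another equal to $2\alpha+O(\alpha^2)$.

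\subsection{Why is a moment bound needed?}

Let $f=-\theta$, $\theta_0=0$ and $M_{n+1}=(1-\theta_n^2)\zeta_{n+1}$. The $\zeta_n$ are independent, take each of the values $\pm\alpha^{-3/4}$ with probability $\alpha^{3/2}/2$, and vanish otherwise. Then $Q(\theta)=(1-\theta^2)^2$ for every $\alpha$. For $\alpha\le1/16$ the iterates stay in $[-1,1]$, because $|\theta|+\frac12(1-\theta^2)\le1$. By induction $\E[\theta_n^2]\le\alpha$, and expanding the fourth power gives
\[
    \E[\theta_{n+1}^4]=(1-\alpha)^4\E[\theta_n^4]+\alpha^{5/2}+O(\alpha^3).
\]
All limit points of $\E[\theta_n^4]$ are therefore $\alpha^{3/2}/4+O(\alpha^2)$, which is not of the form $\alpha V+O(\alpha^2)$.

\section{Proof of the transient bound}
\label{apx:transient}

Theorem~\ref{thm:transient} compares two trajectories, so here we do use the decay of the derivatives of the flow. We follow the interpolation argument of \cite{AG24}, with the exact flow in place of the Euler scheme and with Lemma~\ref{lem:step} in place of its averaging lemmas. As before, $\theta^*=0$.

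\subsection{Decay of the derivatives}

Let $\Theta'$ be a compact neighborhood of $\Theta$ contained in the basin of attraction. We claim that, for some $c>0$, $D^j\phi_t=O(e^{-ct})$ on $\Theta'$ for $0\le j\le3$. For $j=0$, this follows from \eqref{eq:local} and the uniform convergence of $\phi_t$, for any $c\le b$.

The matrices $A_t=D\barf(\phi_t(\theta))$ are bounded and tend to $H$ uniformly on $\Theta'$. Let $P$ be the positive definite solution of $H^TP+PH=-I$. After a fixed time, every solution of $\dot z=A_tz$ satisfies $\frac{d}{dt}z^TPz\le-\frac12|z|^2$. Hence $|z_t|\le Ce^{-c(t-\tau)}|z_\tau|$ for all $t\ge\tau\ge0$ and some $c\in(0,b]$. This proves the case $j=1$, since $D\phi_t$ solves this linear equation.

For $j=2,3$, the derivative $D^j\phi_t$ starts from $0$ and solves the same equation with a forcing term. Each summand of that term is a bounded derivative of $\barf$ applied to at least two factors $D^i\phi_t$ with $1\le i<j$. By induction the forcing is $O(e^{-2ct})$. Variation of constants gives $D^j\phi_t=O\bigl(\int_0^te^{-c(t-\tau)}e^{-2c\tau}d\tau\bigr)=O(e^{-ct})$.

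\subsection{Proof of Theorem~\ref{thm:transient}}

Let $\psi$ be a coordinate function or $|\theta|^2$. Let $\chi$ be a smooth cutoff supported in $\Theta'$ and equal to $1$ near $\Theta$, and set $w_t=\chi\cdot(\psi\circ\phi_t)$. By the claim above, $\norm{w_t}_3=O(e^{-ct})$. Near $\Theta$ we have $\partial_tw_t=Lw_t$. Thus $\partial_t^2w_t=L(Lw_t)$ and $\partial_tDw_t=D(Lw_t)$ are $O(e^{-ct})$ on $\Theta$. Since $\tilde w_t=w_t+\alpha Dw_t\,G+O(\alpha^2e^{-ct})$, it follows that
\[
    \tilde w_{t+\alpha}=\tilde w_t+\alpha Lw_t+O(\alpha^2e^{-ct})\qquad\text{on }\Theta\times\calX.
\]
Comparing with Lemma~\ref{lem:step}, we get
\[
    \E_k[\tilde w_t(\theta_{k+1},X_{k+1})]=\tilde w_{t+\alpha}(\theta_k,X_k)+O(\alpha^2e^{-ct}).
\]
Take $t=\alpha(n-k-1)$, apply $\E_0$, and sum over $0\le k<n$. The errors add up to $O(\alpha)$, and $\tilde w_t=w_t+O(\alpha)$. Writing $\vartheta=\phi_{\alpha n}(\theta_0)$, we obtain $\E_0[\psi(\theta_n)]=\psi(\vartheta)+O(\alpha)$. Consequently $\E_0[\theta_n-\vartheta]=O(\alpha)$ and
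\[
    \E_0|\theta_n-\vartheta|^2=\E_0|\theta_n|^2-|\vartheta|^2-2\vartheta^T\E_0[\theta_n-\vartheta]=O(\alpha).
\]
The theorem follows by taking expectations in $h(\theta_n)=h(\vartheta)+Dh(\vartheta)(\theta_n-\vartheta)+O(|\theta_n-\vartheta|^2)$. \qed

\end{document}
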